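# SIGN-RANK FROM DISCREPANCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign matrix can have exponentially small discrepancy and yet tiny sign-rank. We show that every discrepancy bound nevertheless yields a sign-rank bound for a closely related matrix. Given any sign matrix $F$ on $n$-bit inputs, we construct a promise problem on $O(n)$-bit inputs in which $O(n)$ equality tests select one entry of $F$. Its sign-rank lies between $\Omega(1/\operatorname{disc}(F))$ and $O(n^3/\operatorname{disc}(F)^2)$. In particular, the separation $\Sigma_2^{cc}\not\subseteq\mathsf{UPP}^{cc}$ of Razborov and Sherstov follows from the earlier separation $\Sigma_2^{cc}\not\subseteq\mathsf{PP}^{cc}$ by a black-box reduction.

We also characterize the sign-rank of the majority of $m$ independent copies of an arbitrary $F$, for odd $m\geqslant n^2$. Up to a factor polynomial in $m$, it is polynomially related to the approximate rank of $F$ with error $1/(2m)$.

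Finally, we show that the Razborov–Sherstov matrix has sign-rank between $2^{\Omega(m\log\log m)}$ and $2^{O(m\sqrt{\log m})}$. Thus neither of the original bounds, $2^{\Omega(m)}$ and $2^{O(m\log m)}$, is tight.

**Key words.** Sign-rank; discrepancy; approximate rank; unbounded-error communication.

**AMS subject classifications.** 68Q11, 68Q15, 68Q17

## 1. Introduction

The *sign-rank* of a matrix $F$ with $\pm1$ entries is the smallest $r$ for which there are vectors $u_x,v_y\in\mathbb R^r$ with $F(x,y)\langle u_x,v_y\rangle>0$ for all $x,y$. The *discrepancy* of $F$ is
$$\operatorname{disc}(F)=\min_\nu\max_{S,T}\Big|\sum_{x\in S,\,y\in T}\nu(x,y)F(x,y)\Big|,$$
where $\nu$ ranges over probability distributions on the entries. High sign-rank forces low discrepancy, but the converse fails. There are matrices of order $2^n$ with sign-rank at most $n+1$ and discrepancy $2^{-\Omega(n)}$ [23].

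Sign-rank bounds have accordingly been proved separately from discrepancy bounds. Forster [9] gave the first strong bound for an explicit matrix. After functions in $\mathsf{AC}^0$ were shown to have exponentially small discrepancy [5, 19], Razborov and Sherstov [18] proved that
$$f_m(x,y)=\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge y_{ij})$$
has sign-rank $2^{\Omega(m)}$. Their proof requires a dual witness that is *smooth*, meaning not too small on almost all inputs. Later work [3, 7, 24] constructed smooth witnesses for other functions, reaching sign-rank $\exp(\Omega(n^{1-\epsilon}))$ in $\mathsf{AC}^0$ [24].

We ask how far this passage from discrepancy to sign-rank extends. The answer is that it extends to every matrix, with no smoothness assumption. Below, a *sign matrix on $n$-bit inputs* is a function $\{0,1\}^n\times\{0,1\}^n\to\{-1,+1\}$, with $-1$ standing for "true."

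**Theorem 1.1 (Main result).** *Let $F$ be a sign matrix on $n$-bit inputs. There are $m,N=O(n)$ and maps*
$$a_j,b_j:\{0,1\}^N\to\{0,1\}^n,\qquad \kappa_j:\{0,1\}^N\to\{0,1\}^{O(n)}\qquad(j=1,\dots,m),$$
*depending on $F$, with the following property. Let $G$ be any sign matrix on $N$-bit inputs such that*
$$G(x,y)=F(a_j(x),b_j(y))\quad\text{whenever $j$ is the only index with }\kappa_j(x)=\kappa_j(y).\tag{1.1}$$
*Then*
$$\operatorname{sign\text{-}rank}(G)\geqslant\frac1{40\operatorname{disc}(F)}.$$
*Conversely, some $G$ satisfying* (1.1) *has sign-rank $O(n^3/\operatorname{disc}(F)^2)$.*

The reduction increases the input length by only a constant factor, and its analysis is tight up to a square and a polynomial in $n$. Equality tests were previously used as a source of high sign-rank by Chattopadhyay and Mande [8], for a particular decision list.

**1.1. Communication complexity.** The unbounded-error communication complexity $U(F)$ equals $\log\operatorname{sign\text{-}rank}(F)\pm O(1)$ [16]. The class $\mathsf{UPP}^{cc}$ consists of the families for which it is polylogarithmic. Its subclass $\mathsf{PP}^{cc}$ is characterized in the same way by $\log(1/\operatorname{disc}(F))$ [13].

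A *$\Sigma_k$ formula* has $k$ alternating layers of OR and AND gates, starting with OR. Its leaves are rectangles if $k$ is odd, and complements of rectangles if $k$ is even. Formulas of quasipolynomial size define the class $\Sigma_k^{cc}$ [2].

**Corollary 1.2 (Polynomial hierarchy).** *Let $k\geqslant2$, and let $F$ be a sign matrix on $n$-bit inputs that has a $\Sigma_k$ formula with $s$ leaves. Then some $G$ on $O(n)$-bit inputs has a $\Sigma_k$ formula with $O(n^2s)$ leaves and*
$$U(G)\geqslant\log(1/\operatorname{disc}(F))-O(1).$$

*Proof.* Take $G(x,y)=\bigvee_j\big([\kappa_j(x)=\kappa_j(y)]\wedge F(a_j(x),b_j(y))\big)$. Each equality test is an AND of $O(n)$ complements of rectangles, and each such complement is also an OR of two rectangles. Merge the test into every AND gate in the second layer of the formula for $F(a_j(x),b_j(y))$. □

Hence the discrepancy bounds of [5, 19] already imply $\Sigma_2^{cc}\not\subseteq\mathsf{UPP}^{cc}$. Any future discrepancy bound at these levels of the hierarchy will likewise transfer to sign-rank. The corollary concerns communication classes. We do not claim that the maps in Theorem 1.1 are computable in $\mathsf{AC}^0$.

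**1.2. Composed functions and learning theory.** The function $f_m$ is a conjunction of independent copies of set intersection. We next replace set intersection by an arbitrary matrix. Write $g\circ F$ for the matrix $[g(F(x_1,y_1),\dots,F(x_m,y_m))]$. Let $\operatorname{rank}_\epsilon(F)$ be the least rank of a real matrix within $\epsilon$ of $F$ in every entry. Throughout, $c>0$ denotes a sufficiently small absolute constant.

**Theorem 1.3 (Majority).** *For every sign matrix $F$ on $n$-bit inputs and every odd $m\geqslant\max\{n^2,3\}$,*
$$c\log\operatorname{rank}_{1/(2m)}(F)-O(\log m)\leqslant\log\operatorname{sign\text{-}rank}(\mathrm{MAJ}_m\circ F)\leqslant\log\operatorname{rank}_{1/(2m)}(F)+\log m.$$

For a concept class $F$, the matrix $\mathrm{MAJ}_m\circ F$ describes majority votes of concepts applied to separate blocks of the input. The obvious way to embed such votes in halfspaces is to approximate each concept linearly and add the approximants. In the stated range of $m$, no embedding does more than polynomially better, whatever the class.

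There is an analogue for conjunctions. Let $\gamma_\epsilon^+(F)$ be the least factorization norm $\gamma_2(A)$ (see Section 2.2) of a matrix with $|A|\leqslant\epsilon$ on the true entries of $F$ and $A\geqslant1$ on the false entries. Define
$$F^*((x,\kappa),(y,\kappa'))=F(x,y)\vee[\kappa\ne\kappa'],\qquad\kappa,\kappa'\in\{0,1\}^n.$$
When $F$ is set intersection, $F^*$ is a submatrix of set intersection on $3n$ bits.

**Theorem 1.4 (Conjunction).** *For every nonconstant sign matrix $F$ on $n$-bit inputs and every $m\geqslant\max\{n^2,2\}$,*
$$c\log\gamma^+_{1/(4m)}(F)-O(\log m)\leqslant\log\operatorname{sign\text{-}rank}(\mathrm{AND}_m\circ F^*)\leqslant2\log\gamma^+_{1/(4m)}(F)+O(\log m).$$

The closest earlier results amplify approximate degree to threshold degree [3, 21], or to the sign-rank of pattern matrices built from suitable dual polynomials [3, 7]. Theorems 1.3 and 1.4 require no such structure.

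**1.3. The Razborov–Sherstov matrix.** The lower bound $2^{\Omega(m)}$ for $f_m$ is accompanied in [18, Remark 6.1] by an upper bound of $2^{O(m\log m)}$. Both can be improved.

**Theorem 1.5.** $2^{\Omega(m\log\log m)}\leqslant\operatorname{sign\text{-}rank}(f_m)\leqslant2^{O(m\sqrt{\log m})}$.

The corollaries in [18] on read-once DNF formulas and threshold-of-majority circuits inherit the extra factor in the exponent. We do not determine the exact exponent.

**1.4. Our proof and techniques.** By Forster's theorem, a matrix of sign-rank $r$ has a realization by unit vectors whose squared inner products average about $1/r$ under a given *product* distribution. Discrepancy bounds, however, use correlated distributions. The method of [18] closes this gap by making the correlated distribution smooth. We instead show that large inner products persist when correlation is introduced in a small part of the input.

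In Section 3 we normalize the vectors so that the rows and columns have nearly the same second-moment matrix. In Section 4 we show that conditioning on a typical step of an expander walk barely changes such a matrix. The row and column matrices therefore remain close under *any* coupling of that step. Two close second-moment matrices of order $r$ have inner product $\Omega(1/r)$, which gives Theorem 1.1 in Section 5. The normalization is a variational argument in the style of Kempf and Ness [12]. The entropy argument adapts the lower bound for quantum random access codes [1], and its conclusion is akin to the matrix expander Chernoff bound [10].

Section 6 correlates a constant fraction of the coordinates and uses polynomial extrapolation in place of entropy. Taylor approximation of averaged inner products also appears, on the sphere, in the work of Bun and Juvekar [6]. Section 7 follows the outline of [18] and the pattern matrix method [20], with a new approximation lemma.

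## 2. Preliminaries

Logarithms are to base 2. We identify distributions on $X\times Y$ with nonnegative matrices, so that $\langle\nu,F\rangle$ is the expectation of $F$ under $\nu$.

**2.1. Matrix analysis.** We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_\Sigma$ for the spectral, Frobenius, and trace norms. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ and the product $A\circ B$ of two matrices are entrywise. The all-ones matrix is $J$.

A *density matrix* is a real positive semidefinite matrix of trace 1. Any two density matrices of order $r$ satisfy
$$\|\sqrt\rho-\sqrt\sigma\|_{\mathrm F}^2\leqslant\|\rho-\sigma\|_\Sigma\leqslant2\|\sqrt\rho-\sqrt\sigma\|_{\mathrm F}.\tag{2.1}$$
The first inequality is due to Powers and Størmer [17]. The second follows from $\rho-\sigma=\sqrt\rho(\sqrt\rho-\sqrt\sigma)+(\sqrt\rho-\sqrt\sigma)\sqrt\sigma$.

Since $\operatorname{tr}(\rho\sigma)=\|\sqrt\rho\sqrt\sigma\|_{\mathrm F}^2\geqslant(\operatorname{tr}\sqrt\rho\sqrt\sigma)^2/r$, the first inequality gives
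$$\operatorname{tr}(\rho\sigma)\geqslant\frac1r\Big(1-\frac12\|\rho-\sigma\|_\Sigma\Big)^2.\tag{2.2}$$

The entropy $S(\rho)=-\operatorname{tr}(\rho\ln\rho)$ lies in $[0,\ln r]$. For a random density matrix $\rho$, the difference $S(\mathbf E\rho)-\mathbf ES(\rho)$ is the expected relative entropy of $\rho$ with respect to $\mathbf E\rho$. The quantum Pinsker inequality [25] therefore gives
$$S(\mathbf E\rho)-\mathbf ES(\rho)\geqslant\tfrac12\mathbf E\|\rho-\mathbf E\rho\|_\Sigma^2.\tag{2.3}$$

**2.2. The factorization norm.** The norm $\gamma_2(A)$ is the least value of $\max_{x,y}\|u_x\|\|v_y\|$ over factorizations $A_{xy}=\langle u_x,v_y\rangle$. It is submultiplicative under entrywise products, does not increase when rows or columns are repeated or deleted, and equals 1 on identity matrices. Its dual norm satisfies $\gamma_2^*(\Psi)\leqslant\|\Psi\|_1$. Put $\gamma_\epsilon(F)=\min\{\gamma_2(A):\|A-F\|_\infty\leqslant\epsilon\}$.

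We use two standard facts. The first comes from Grothendieck's inequality and the minimax theorem, and the second from random projection.

**Proposition 2.1 (see [15]).** *For every sign matrix $F$, some distribution $\nu$ has $\gamma_2^*(\nu\circ F)\leqslant8\operatorname{disc}(F)$. Moreover, some matrix $A$ has $F\circ A\geqslant1$ entrywise and $\gamma_2(A)\leqslant1/\operatorname{disc}(F)$.*

**Proposition 2.2 (see [14]).** *For every real matrix $A$ of order $2^\ell$ and every $\delta>0$, some matrix $B$ of rank $O(1+\ell\gamma_2(A)^2/\delta^2)$ has $\|A-B\|_\infty\leqslant\delta$.*

**2.3. Polynomials.** Bernstein's classical growth lemma bounds a polynomial $p$ of degree $D$ at a complex point $z$ by $\max_\pm|z\pm\sqrt{z^2-1}|^D\max_{[-1,1]}|p|$. In particular,
$$|p(z)|\leqslant7^D\max_{[-1,1]}|p|\qquad(|z|\leqslant3).\tag{2.4}$$

We also need the small-error lower bound for OR, combined with symmetrization.

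**Proposition 2.3 (Buhrman et al. [4]).** *There is a constant $C\geqslant1$ with the following property. If a polynomial $p$ on $\{0,1\}^t$ has degree at most $s\leqslant t/2$ and $|p|\leqslant1$ at all nonzero points, then $|p(0)|\leqslant\exp(C(1+s^2/t))$.*

## 3. A balanced realization

A *realization* of a sign matrix $G$ consists of unit vectors $u_x,v_y$ with $G(x,y)\langle u_x,v_y\rangle>0$ for all $x,y$.

**Lemma 3.1.** *Let $G$ have sign-rank $r$. Fix distributions on its rows and on its columns, and let $\epsilon>0$. Then $G$ has a realization in $\mathbb R^r$ for which $\rho=\mathbf E\,u_xu_x^{\mathsf T}$ and $\sigma=\mathbf E\,v_yv_y^{\mathsf T}$ satisfy $\|\rho-\sigma\|_\Sigma\leqslant\epsilon$.*

*Proof.* For a realization in $\mathbb R^r$, put $\Phi=\mathbf E\ln|\langle u_x,v_y\rangle|$, with $x,y$ independent. This quantity is finite and nonpositive. Choose a realization for which $\Phi$ is within $\delta$ of its supremum, and let $H=\rho-\sigma$. Then $\|H\|\leqslant1$ and $\|H\|_{\mathrm F}^2\leqslant2$.

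Put $t=\|H\|_{\mathrm F}^2/8$. Replacing $u_x,v_y$ by $e^{-tH}u_x,e^{tH}v_y$ preserves all inner products. Since $e^z\leqslant1+z+z^2$ for $|z|\leqslant1$,
$$\ln\|e^{-tH}u_x\|\leqslant-t\,u_x^{\mathsf T}Hu_x+2t^2,\qquad\ln\|e^{tH}v_y\|\leqslant t\,v_y^{\mathsf T}Hv_y+2t^2.$$
After the new vectors are normalized, $\Phi$ has increased by at least
$$t\operatorname{tr}(H(\rho-\sigma))-4t^2=\|H\|_{\mathrm F}^4/16.$$
Thus $\|H\|_\Sigma\leqslant\sqrt r\,(16\delta)^{1/4}$, which is at most $\epsilon$ for small $\delta$. □

Taking $\epsilon=1/2$ and applying (2.2), we obtain a form of Forster's bound. For independent $x,y$,
$$\mathbf E\langle u_x,v_y\rangle^2=\operatorname{tr}(\rho\sigma)\geqslant\frac1{2r}.\tag{3.1}$$

## 4. A result on expander walks

By an *expander* we mean a regular undirected multigraph whose transition operator has norm at most $1/2$ on functions of mean zero. Expanders of degree $2^{18}$ exist on every vertex set whose size is a perfect square. One can take the sixth power of the Margulis–Gabber–Galil graph [11, §8].

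**Lemma 4.1.** *Let $w_0,\dots,w_m$ be a random walk on an expander, with $w_0$ uniform. Let $\varrho$ be a random density matrix of order $r$, jointly distributed with the walk in any way. Then*
$$\frac1m\sum_{j=1}^m\mathbf E\big\|\mathbf E[\varrho\mid w_j]-\mathbf E\varrho\big\|_\Sigma\leqslant7\Big(\frac{\ln r}m\Big)^{1/4}.$$

*Proof.* Abbreviate $\mathbf E[\varrho\mid\cdot\,]$ by $\varrho[\,\cdot\,]$. Applying (2.3) conditionally and summing the entropy differences,
$$\sum_{j=1}^m\mathbf E\|\varrho[w_0,\dots,w_j]-\varrho[w_0,\dots,w_{j-1}]\|_\Sigma^2\leqslant2\ln r.$$
By the Markov property, the conditional expectation of the $j$th difference given $(w_{j-1},w_j)$ is $\varrho[w_{j-1},w_j]-\varrho[w_{j-1}]$. Jensen's inequality now gives
$$\frac1m\sum_j\mathbf E\|\varrho[w_{j-1},w_j]-\varrho[w_{j-1}]\|_\Sigma\leqslant\sqrt{2\ln r/m}.$$
The reversed walk gives the same bound with $\varrho[w_j]$ in place of $\varrho[w_{j-1}]$. Hence the numbers $\Delta_j=\mathbf E\|\varrho[w_{j-1}]-\varrho[w_j]\|_\Sigma$ have average at most $\sqrt{8\ln r/m}$.

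Fix $j$, and put $A=\sqrt{\varrho[w_{j-1}]}$ and $B=\sqrt{\varrho[w_j]}$. Let $V_A,V_B$ be their variances in the Frobenius norm. Expansion bounds their covariance by $\frac12\sqrt{V_AV_B}\leqslant\frac14(V_A+V_B)$. By (2.1),
$$\Delta_j\geqslant\mathbf E\|A-B\|_{\mathrm F}^2\geqslant\tfrac12(V_A+V_B).$$
If $B'$ is an independent copy of $B$, then Jensen's inequality and (2.1) yield
$$\mathbf E\|\varrho[w_j]-\mathbf E\varrho\|_\Sigma\leqslant2\,\mathbf E\|B-B'\|_{\mathrm F}\leqslant2\sqrt{2V_B}\leqslant4\sqrt{\Delta_j}.$$
Averaging over $j$ completes the proof, since $4\cdot8^{1/4}<7$. □

## 5. Main result

*Proof of Theorem* 1.1. Put $\delta=\operatorname{disc}(F)$. Every distribution gives some entry mass at least $4^{-n}$, so $\delta\geqslant4^{-n}$.

*The construction.* Round the distribution in Proposition 2.1 to a distribution $\nu$ whose values are multiples of $2^{-4n}$. This moves it by at most $4^{-n}$ in the norm $\|\cdot\|_1$, so
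$$\gamma_2^*(\nu\circ F)\leqslant9\delta.\tag{5.1}$$
Let $\Omega=\{0,1\}^{4n}$. Choose maps $p,p':\Omega\to\{0,1\}^n$ that carry the uniform distribution to the row and column marginals of $\nu$, respectively.

Put $m=2\cdot28^4n$, and let $q$ be the least power of 4 with $q\geqslant2m4^n$. Fix distinct elements $t_1,\dots,t_m\in\mathbb F_q$ and an expander of degree $2^{18}$ on $\mathbb F_q\times\Omega$.

An input of either player consists of $\alpha,\beta\in\mathbb F_q$ and a walk $w_0,\dots,w_m$, specified by its first vertex and its edge labels. This takes $N=3\log q+4n+18m=O(n)$ bits. Writing $w_j=(c_j,\omega_j)$, define
$$\kappa_j=c_j+\alpha+t_j\beta,\qquad a_j=p(\omega_j),\qquad b_j=p'(\omega_j).$$

*Choosing an index.* Let $G$ satisfy (1.1) and have sign-rank $r$. We may assume that $r\leqslant4^n$, since otherwise $r\geqslant1/\delta$. Then $7(\ln r/m)^{1/4}\leqslant1/4$. Take a realization from Lemma 3.1, with uniform distributions and $\|\rho-\sigma\|_\Sigma\leqslant1/2$.

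Apply Lemma 4.1 to $\varrho=u_xu_x^{\mathsf T}$ for each fixed $\alpha,\beta$. On average over $j$,
$$\mathbf E\big\|\mathbf E[\varrho\mid\alpha,\beta,w_j]-\mathbf E[\varrho\mid\alpha,\beta]\big\|_\Sigma\leqslant\tfrac14.$$
The pair $(\kappa_j,a_j)$ is determined by $(\alpha,\beta,w_j)$ and is independent of $(\alpha,\beta)$. Conditioning the difference on this pair therefore gives $\mathbf E[\varrho\mid\kappa_j,a_j]-\rho$, and does not increase its expected norm. The same reasoning applies to the columns.

Consequently, we can fix an index $j$ for which the matrices
$$\rho_{\kappa,a}=\mathbf E[u_xu_x^{\mathsf T}\mid\kappa_j(x)=\kappa,\ a_j(x)=a],\qquad\sigma_{\kappa,b}=\mathbf E[v_yv_y^{\mathsf T}\mid\kappa_j(y)=\kappa,\ b_j(y)=b]$$
satisfy $\mathbf E\|\rho_{\kappa,a}-\rho\|_\Sigma+\mathbf E\|\sigma_{\kappa,b}-\sigma\|_\Sigma\leqslant1/2$. Here $(a,b)\sim\nu$, and $\kappa$ is uniform and independent of $(a,b)$. Hence
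$$\mathbf E\|\rho_{\kappa,a}-\sigma_{\kappa,b}\|_\Sigma\leqslant1.\tag{5.2}$$

*The lower bound.* Having drawn $\kappa,a,b$, choose $x$ and $y$ independently and uniformly subject to
$$\kappa_j(x)=\kappa_j(y)=\kappa,\qquad a_j(x)=a,\qquad b_j(y)=b.$$
By (2.2), (5.2), and convexity,
$$\mathbf E|\langle u_x,v_y\rangle|\geqslant\mathbf E\langle u_x,v_y\rangle^2=\mathbf E\operatorname{tr}(\rho_{\kappa,a}\sigma_{\kappa,b})\geqslant\frac1{4r}.$$

The condition $\kappa_j(x)=\kappa$ determines $\alpha$ and leaves $\beta$ uniform and independent of the walk. For $i\ne j$, the value
$$\kappa_i(x)=\kappa+c_i-c_j+(t_i-t_j)\beta$$
is therefore uniform given $\kappa,a,b,y$. So $j$ is the only index of agreement, except with probability at most $m/q$. By (1.1),
$$\mathbf E\big[F(a,b)\langle u_x,v_y\rangle\big]\geqslant\frac1{4r}-\frac{2m}q\geqslant\frac1{4r}-\delta.$$

Now let $\bar u_{\kappa,a}$ and $\bar v_{\kappa,b}$ be the conditional means of $u_x$ and $v_y$. They have norm at most 1, so by (5.1) the same expectation equals
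$$\mathbf E_\kappa\sum_{a,b}\nu(a,b)F(a,b)\langle\bar u_{\kappa,a},\bar v_{\kappa,b}\rangle\leqslant9\delta.$$
It follows that $r\geqslant1/(40\delta)$.

*The upper bound.* Take $A$ from Proposition 2.1. The matrix
$$\sum_j[\kappa_j(x)=\kappa_j(y)]\,A(a_j(x),b_j(y)),$$
where the bracket is a $0/1$ indicator, has $\gamma_2$ norm at most $m/\delta$. On each entry constrained by (1.1), it has the required sign and absolute value at least 1. Apply Proposition 2.2 with error $1/2$, add a small multiple of $J$ to remove zero entries, and let $G$ be the resulting sign pattern. □

## 6. Composed functions

**6.1. A general bound.** The next theorem requires two distributions that are close in the norm $\gamma_2^*$, and a matrix that tells them apart in the presence of noise.

**Theorem 6.1.** *Let $\nu,\nu'$ be distributions on $X\times Y$, and let $\xi$ be the product of the marginals of $\nu$. Put*
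$$\pi_\tau=((1-\tau)\xi+\tau\nu)^{\otimes m},\qquad\pi'_\tau=((1-\tau)\xi+\tau\nu')^{\otimes m}.$$
*Let $G$ be a sign matrix on $X^m\times Y^m$, and let $b\in\{-1,+1\}$. Suppose that $\pi_\tau(G\ne b)\leqslant\eta$ and $\pi'_\tau(G=b)\leqslant\eta$ for all $\tau\in I=[\frac1{100},\frac1{50}]$. Then*
$$\operatorname{sign\text{-}rank}(G)\geqslant\big(45\eta+m\gamma_2^*(\nu-\nu')\big)^{-1/2}.$$

*Proof.* Let $r$ be the sign-rank of $G$. Take a realization satisfying (3.1) under the product distribution $\pi_0$. Put $R_{xy}=\langle u_x,v_y\rangle$ and $g(\tau)=\mathbf E_{\pi_\tau}R_{xy}^2$, so that $g(0)\geqslant1/(2r)$.

We first bound the coefficients of the polynomial $g$. The singular value decomposition gives orthonormal bases $\{\phi_k\}$ and $\{\psi_k\}$ for the $L^2$ spaces of the marginals of $\nu$, with $\phi_0=\psi_0=1$, such that $\mathbf E_\nu\phi_k\psi_l=0$ for $k\ne l$ and $s_k=\mathbf E_\nu\phi_k\psi_k\in[0,1]$. Passing to $(1-\tau)\xi+\tau\nu$ multiplies every $s_k$ with $k\ne0$ by $\tau$.

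Expand $U(x)=u_xu_x^{\mathsf T}$ and $V(y)=v_yv_y^{\mathsf T}$ in the product bases. Then
$$g(\tau)=\sum_{K=(k_1,\dots,k_m)}\tau^{|\{i:k_i\ne0\}|}\,s_{k_1}\cdots s_{k_m}\langle\hat U_K,\hat V_K\rangle.$$
Since $\|U(x)\|_{\mathrm F}=\|V(y)\|_{\mathrm F}=1$, Parseval's identity and the Cauchy–Schwarz inequality show that the absolute values of the coefficients of $g$ sum to at most 1.

Choose $D$ with $r\leqslant7^D<7r$. On $I$, the terms of degree above $D$ contribute at most $50^{-D-1}$. The affine map taking $I$ to $[-1,1]$ sends $0$ to $-3$. Applying (2.4) to the remaining terms,
$$\frac1{2r}\leqslant7^D\big(\max_Ig+50^{-D-1}\big)\leqslant7r\max_Ig+\frac1{50r}.$$
Thus $g(\tau)\geqslant1/(15r^2)$ for some $\tau\in I$. As $|R_{xy}|\leqslant1$, this $\tau$ satisfies
$$\mathbf E_{\pi_\tau}[bR]\geqslant\frac1{15r^2}-2\eta,\qquad\mathbf E_{\pi'_\tau}[bR]\leqslant\eta.$$

Finally, pass from $\pi_\tau$ to $\pi'_\tau$ one coordinate at a time. Fixing the other coordinates leaves a submatrix of $R$, whose $\gamma_2$ norm is at most 1. Each step thus changes the expectation by at most $\tau\gamma_2^*(\nu-\nu')$. We conclude that $1/(15r^2)\leqslant3\eta+m\gamma_2^*(\nu-\nu')/50$. □

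**6.2. Duality.** The required distributions come from approximate norms.

**Lemma 6.2.** *Let $F$ be a sign matrix, $0<\epsilon<1$, and $K>1$.*

(1) *If $\gamma_\epsilon(F)=K$, there are distributions $\nu_+,\nu_-$ with $\gamma_2^*(\nu_+-\nu_-)\leqslant4/K$ and $\langle\nu_+-\nu_-,F\rangle\geqslant2\epsilon$.*

(2) *If $\gamma^+_\epsilon(F)=K$, there are distributions $\nu_+,\nu_-$ with $\gamma_2^*(\nu_+-\nu_-)\leqslant4/K$ such that the false entries of $F$ have mass at least $\epsilon/2$ under $\nu_+$ and mass $0$ under $\nu_-$.*

*Proof.* In either case, separate the convex set of admissible approximants $A$ from the open ball $\{\gamma_2<K\}$. This gives $\Psi$ with $\|\Psi\|_1=1$ and $\inf_A\langle\Psi,A\rangle\geqslant K\gamma_2^*(\Psi)$.

In case (1), the infimum is $\langle\Psi,F\rangle-\epsilon$. In case (2), its finiteness forces $\Psi\geqslant0$ on the false entries. It then equals $p-\epsilon(1-p)$, where $p$ is the mass of $\Psi$ on those entries, and so $p\geqslant\epsilon/2$. In both cases $\gamma_2^*(\Psi)\leqslant1/K$.

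Put $s=\langle\Psi,J\rangle$, so that $|s|\leqslant\gamma_2^*(\Psi)<1$. Let $\nu_\pm$ be the normalized positive and negative parts of $\Psi$. Then
$$\nu_+-\nu_-=2\Psi-s(\nu_++\nu_-),$$
which gives the norm bound. In case (1), $\langle\nu_+-\nu_-,F\rangle\geqslant2\epsilon+2K\gamma_2^*(\Psi)-2|s|\geqslant2\epsilon$. In case (2), the false entries have mass at least $p$ under $\nu_+$ and none under $\nu_-$. □

**6.3. Majority.** We first prove a lower bound for all odd $m$.

**Theorem 6.3.** *For every sign matrix $F$, every odd $m\geqslant3$, and $0<\epsilon<1$,*
$$\operatorname{sign\text{-}rank}(\mathrm{MAJ}_m\circ F)\geqslant c\min\{\gamma_\epsilon(F)/m,\ \exp(c\epsilon^2m)\}^{1/2}.$$

*Proof.* We may assume that $K=\gamma_\epsilon(F)>1$. Then $F$ depends on both arguments. Since it takes only two values, it is not a sum of a function of $x$ and a function of $y$. Hence there are rows $x,x'$ and columns $y,y'$ with
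$$|F(x,y)+F(x',y')-F(x,y')-F(x',y)|\geqslant2.$$
For $s\in[-1,1]$, let $\zeta_s$ give mass $(1+s)/4$ to each of $(x,y),(x',y')$, and mass $(1-s)/4$ to each of the other two entries. The marginals of $\zeta_s$ do not depend on $s$. The values $\langle\zeta_s,F\rangle$ cover an interval of radius $1/2$ around $e_0=\langle\zeta_0,F\rangle$.

Take $\nu_\pm$ from Lemma 6.2(1), and put
$$\nu=\tfrac{11}{12}\zeta_s+\tfrac1{12}\nu_+,\qquad\nu'=\tfrac{11}{12}\zeta_s+\tfrac1{12}\nu_-.$$
The product $\xi$ of the marginals of $\nu$ does not depend on $s$ and dominates $\frac56\zeta_0$. Thus $e=\langle\xi,F\rangle$ is within $1/3$ of $e_0$. Also, $\frac12\langle\nu+\nu',F\rangle$ is within $1/6$ of $\langle\zeta_s,F\rangle$. By continuity we can choose $s$ so that $\frac12\langle\nu+\nu',F\rangle=e$. Then
$$\langle\nu,F\rangle\geqslant e+\epsilon/12,\qquad\langle\nu',F\rangle\leqslant e-\epsilon/12.$$

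Let $m'=(m-1)/2$. Fixing the last $m'+1$ copies of $F$ to suitable entries gives a submatrix
$$G=\operatorname{sgn}\Big(\sum_{i=1}^{m'}F(x_i,y_i)-\theta\Big),\qquad|\theta-m'e|\leqslant1.$$
Under $\pi_\tau$ and $\pi'_\tau$, the means of the sum lie on opposite sides of $m'e$, at distance at least $m'\epsilon/1200$. By Hoeffding's inequality, Theorem 6.1 applies with $b=+1$ and $\eta=2\exp(-\Omega(\epsilon^2m))$. Since $\gamma_2^*(\nu-\nu')\leqslant1/K$, the bound follows. □

*Proof of Theorem* 1.3. A sum of $m$ approximants with error $1/(2m)$ has the sign of $\sum_iF(x_i,y_i)$. This gives the upper bound.

For the lower bound, put $\epsilon=m^{-1/4}/4$ and $K=\max\{1,\gamma_\epsilon(F)\}$. Applying $(3z-z^3)/2$ entrywise to an approximant reduces an error $\delta\leqslant1$ to at most $2\delta^2$. Two applications give error at most $1/(32m)$ and norm at most $16K^9$. By Proposition 2.2,
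$$\operatorname{rank}_{1/(2m)}(F)=O(nm^2K^{18}).$$
Moreover, $16\epsilon^2m=\sqrt m\geqslant n\geqslant\log\operatorname{rank}_{1/(2m)}(F)$. Now apply Theorem 6.3. □

**6.4. Conjunction.** Let $H$ be a sign matrix on $\ell$-bit inputs, and let $A$ attain $\gamma^+_{1/(4m)}(H)$. The matrix $\sum_iA(x_i,y_i)-\frac12$ has the sign pattern of $\mathrm{AND}_m\circ H$, and all its entries have absolute value at least $1/4$. By Proposition 2.2,
$$\operatorname{sign\text{-}rank}(\mathrm{AND}_m\circ H)=O\big(\ell m\,(1+m\gamma^+_{1/(4m)}(H))^2\big).\tag{6.1}$$

*Proof of Theorem* 1.4. Put $\Gamma=\gamma^+_{1/(4m)}(F)\geqslant1$. Multiplying an approximant for $F$ by the indicator of $\kappa=\kappa'$ gives one for $F^*$ of no larger norm. The upper bound thus follows from (6.1).

For the lower bound, put $\epsilon=1/(2\sqrt m)$ and $K=\gamma^+_\epsilon(F)$. Entrywise squaring shows that $\Gamma\leqslant K^2$, and the indicator matrix of the false entries shows that $\Gamma\leqslant2^n$. We may assume that $K>1$.

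Extend the distributions $\nu_-,\nu_+$ of Lemma 6.2(2) by an independent uniform string $\kappa=\kappa'$, and call the results $\nu,\nu'$, respectively. Averaging over $\kappa$ gives $\gamma_2^*(\nu-\nu')\leqslant4/K$. The function $F^*$ is false with probability $0$ under $\nu$, at most $2^{-n}$ under $\xi$, and at least $\epsilon/2$ under $\nu'$. Theorem 6.1 therefore applies with $b=-1$ and
$$\eta=m2^{-n}+e^{-\epsilon m/200}\leqslant m2^{-n}+e^{-n/400}.$$
Hence $45\eta+4m/K=O(m\Gamma^{-c})$, as required. □

## 7. The Razborov–Sherstov matrix

The approximation theorem of [18, §3] treats degree $\Theta(m)$ when the OR gates have fan-in $4m^2$. We show that a smaller fan-in suffices. This leaves room inside $f_m$ for a pattern matrix with blocks of growing size. Put
$$B=\lfloor\sqrt{\log m}\rfloor,\qquad t=\lfloor m^2/(2B)\rfloor,\qquad T=\{0,1\}^t\setminus\{0\}.$$

**Lemma 7.1.** *There is a constant $c_0>0$ such that the following holds for all large $m$. Let $P$ be a polynomial on $(\{0,1\}^t)^m$ of degree at most $d=\lfloor c_0m\rfloor$, with $P\geqslant0$ on $T^m$ and $P\leqslant1$ elsewhere. Then the average of $P$ over $T^m$ is at most $2^{O(m)}$.*

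*Proof.* By Proposition 2.3 and duality, for each $s\leqslant t/2$ there is a signed measure $\lambda_s$ on $T$ such that $\|\lambda_s\|_1\leqslant\exp(C(1+s^2/t))$ and $\langle\lambda_s,p\rangle=p(0)$ whenever $\deg p\leqslant s$. Define
$$K=2\exp(C(1+m^2/t)),\qquad a_0=\frac{e^{-2C}}{12},\qquad b_0=\frac1{12K},\qquad c_0=\frac{a_0}{32}.$$
Note that $K\to\infty$ and $K=m^{o(1)}$.

Let $s=\lfloor\sqrt t\rfloor$, which is less than $d$ for large $m$. Put $\lambda=\lambda_s$ and $\phi=\lambda_d-\lambda_s$. Then $\|\lambda\|_1\leqslant e^{2C}$ and $\|\phi\|_1\leqslant K$. Moreover, $\phi$ annihilates all polynomials of degree at most $s$.

Let $\pi$ be the average of three distributions on $T$: the uniform one, $|\lambda|/\|\lambda\|_1$, and $|\phi|/\|\phi\|_1$. If $\phi=0$, take the third to be uniform as well. Define
$$\pi_{a,b}=(1-a)\pi+a\lambda+b\phi,\qquad g(a,b)=\langle\pi_{a,b}^{\otimes m},P\rangle.$$
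On the box $|a|\leqslant a_0$, $|b|\leqslant b_0$, we have $|a\lambda|,|b\phi|\leqslant\pi/4$ pointwise. So on this box $\pi_{a,b}$ is a probability distribution on $T$, and $g\geqslant0$.

Each monomial of $P$ involves at most $d$ blocks, and has degree above $s$ in at most $h=\lfloor d/s\rfloor=O(\sqrt B)$ of them. Therefore $g$ has degree at most $d$ in $a$ and at most $h$ in $b$.

Put $\eta=b_0/2$, $a'=(a-\eta)/(1-\eta)$, and $b'=(b-\eta)/(1-\eta)$. Then
$$\pi_{a,b}=(1-\eta)\pi_{a',b'}+\eta\lambda_d.$$
In evaluating $g$, we may replace $\lambda_d$ by the point mass at $0$. Since $P\leqslant1$ as soon as one block is $0$, we obtain
$$g(a,b)\leqslant(1-\eta)^mg(a',b')+1\tag{7.1}$$
whenever $(a',b')$ lies in the box.

Let $M(a)=\max_{|b|\leqslant b_0}g(a,b)$ and $M^*=\max_{|a|\leqslant a_0}M(a)$. If $0\leqslant b\leqslant b_0$, then $|b'|\leqslant b_0$. Use (7.1) on $[0,b_0]$, and extend the bound to $[-b_0,b_0]$ by (2.4). Since $\eta m=m^{1-o(1)}$, for large $m$ and $a,a'\in[-a_0,a_0]$ this gives
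$$M(a)\leqslant7^h\big((1-\eta)^mM(a')+1\big)\leqslant e^{-\eta m/2}M(a')+7^h.$$

We have $0\leqslant a-a'\leqslant2\eta$. Starting from any $a\in[0,a_0]$, we can therefore iterate this inequality $\lfloor a_0/(2\eta)\rfloor\geqslant a_0/(4\eta)$ times. The result is
$$M(a)\leqslant e^{-a_0m/8}M^*+2\cdot7^h\qquad(0\leqslant a\leqslant a_0).$$
Applying (2.4) in the variable $a$, and using $7^d\leqslant e^{a_0m/16}$,
$$M^*\leqslant e^{-a_0m/16}M^*+2\cdot7^{d+h}.$$
Thus $g(0,0)\leqslant M^*\leqslant2^{O(m)}$. As $\pi$ dominates one third of the uniform distribution on $T$, the average of $P$ over $T^m$ is at most $3^mg(0,0)$. □

*Proof of Theorem* 1.5. *The lower bound.* Consider the pattern matrix with rows $x\in\{\pm1\}^{mt\times B}$ and columns $(i,w)\in\{1,\dots,B\}^{mt}\times\{\pm1\}^{mt}$. Its entries are obtained by applying an AND of $m$ ORs, each of fan-in $t$, to the values $z_j=x_{j,i_j}w_j$. The condition $z_j=-1$ is an OR of $2B$ rectangles. Since $2Bt\leqslant m^2$, this is a submatrix of $f_m$.

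Let $r$ be its sign-rank, and take a realization satisfying (3.1) for the uniform distributions. Put $Q(z)=-\mathbf E[\langle u_x,v_{i,w}\rangle\mid z]$, and identify $z_j=-1$ with the bit 1. Then $|Q|\leqslant1$, with $Q\geqslant0$ on $T^m$ and $Q\leqslant0$ elsewhere. The string $z$ is uniform and determines the sign of the inner product, so $\mathbf E|Q|\geqslant1/(2r)$.

For $S\subseteq\{1,\dots,mt\}$, write $S_i=\{(j,i_j):j\in S\}$. Let $\hat u$ and $\hat v_i$ denote the Fourier transforms in $x$ and in $w$. Then $\hat Q(S)=-\mathbf E_i\langle\hat u(S_i),\hat v_i(S)\rangle$. A given set of the form $S_i$ determines $S$ and occurs with probability $B^{-|S|}$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_{|S|>d}|\hat Q(S)|\leqslant\Big(\sum_{|S|>d}\mathbf E_i\|\hat u(S_i)\|^2\Big)^{1/2}\Big(\sum_S\mathbf E_i\|\hat v_i(S)\|^2\Big)^{1/2}\leqslant B^{-d/2}.$$

So $Q$ is within $\delta=B^{-d/2}$ of a polynomial $\tilde Q$ of degree at most $d$. Lemma 7.1 applies to $(\tilde Q+\delta)/(2\delta)$. The complement of $T^m$ has measure at most $m2^{-t}$, and hence
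$$\frac1{2r}\leqslant\mathbf E|Q|\leqslant2^{O(m)}B^{-d/2}+m2^{-t}=2^{-\Omega(m\log\log m)}.$$

*The upper bound.* We use the polynomial counterpart [22] of small-error quantum search [4]. Put $N=m^2$ and $k=\lceil\ln(8m)\rceil$, and let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$. For $a=1,\dots,k$, let $D_a=\lceil\sqrt{N/a}\rceil$ and $\theta_a=\sin^2(\pi/(4D_a))\leqslant a/N$. With $D_0=\lceil\sqrt{Nk}\rceil$, define
$$q(L)=\frac{\mathcal T_{D_0}\big(\frac{N+k-2L}{N-k}\big)}{\mathcal T_{D_0}\big(\frac{N+k}{N-k}\big)}\prod_{a=1}^k\mathcal T_{D_a}\Big(1-\frac{2\theta_aL}a\Big).$$
Every factor equals 1 at $L=0$ and is bounded by 1 in absolute value on $[0,N]$. The factor indexed by $a$ vanishes at $L=a$. On $[k,N]$, the first factor has absolute value at most $2\exp(-2D_0\sqrt{k/N})\leqslant1/(4m)$. The degree of $q$ is $D=O(\sqrt{Nk})=O(m\sqrt{\log m})$.

By (2.4), $|q(Nz)|\leqslant7^D$ on the unit circle, so every coefficient of $q(Nz)$ has absolute value at most $7^D$. The matrix $[\sum_jx_jy_j/N]$, indexed by $x,y\in\{0,1\}^N$, has $\gamma_2$ norm at most 1. Hence $[q(\sum_jx_jy_j)]$ shows that set intersection on $N$ bits satisfies $\gamma^+_{1/(4m)}\leqslant(D+1)7^D$. The bound now follows from (6.1). □

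## 8. Open problems

The first problem is to close the gap in Theorem 1.5. Is the logarithm of the sign-rank of $f_m$ of order $m\log\log m$, of order $m\sqrt{\log m}$, or in between?

The second concerns the inequality test in Theorem 1.4. It ensures that independent inputs almost always satisfy every conjunct. Is there a characterization of the sign-rank of $\mathrm{AND}_m\circ F$ itself, for arbitrary $F$ and polynomially large $m$? One-sided approximate rank is the natural candidate.

Finally, the two bounds in Theorem 1.1 differ quadratically, and we do not know the correct exponent.
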